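# Certified Order Reduction of Stable Linear Systems from Fewer Snapshots than States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation functions (SFs) bound the distance between the trajectories of a control system and those of a reduced-order model (ROM), so that controllers can be synthesized on the ROM. Existing constructions of ROMs and SFs from data impose a rank condition, which requires at least as many samples as the system has states. We remove this condition for stable continuous-time linear systems with $m$ inputs. We assume known bounds on the input matrix, on the stiffness $L/\mu$, and on the condition number $\chi$ of an unknown Lyapunov matrix.

With high probability, one random input signal serves all such systems, in all dimensions. It uses $O(\chi^2kmJ)$ noisy state snapshots, where $k$ is chosen by the user and $J$ is logarithmic in the stiffness and doubly logarithmic in $m$ and the inverse of a tolerance. From them we compute a ROM of any order $\hat n$ whose certified error gain is at most $\sqrt\chi(\sigma_{\hat n+1}+3\delta_k)$, plus a multiple of the noise level and the tolerance. Here the $\sigma_j^2$ are the eigenvalues of a controllability Gramian, and $\delta_k^2=k^{-1}\sum_{j>k}\sigma_j^2$. No ROM of order $\hat n$ can follow all trajectories of the system with a gain below $\sigma_{\hat n+1}$. For $\chi=1$ and sufficiently large $k$, stiffness and dimension, we also prove that the snapshot count $km\log(L/\mu)$ has the optimal order among experiments fixed in advance.

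## 1. Introduction

Grid-based tools for enforcing safety, reachability and other temporal logic specifications have a cost that is exponential in the state dimension. Model order reduction (MOR) makes them applicable to large systems, provided that the reduction error is bounded at every instant. Simulation functions supply such a bound, together with an interface that converts inputs of the ROM into inputs of the original system [7, 8].

Samari, Nejati and Lavaei [13] constructed a ROM and an SF for an unknown linear system from two trajectories. Their state data must have full row rank, so an $n$-dimensional system needs at least $n$ samples, however small the ROM is. Their error bound is also not compared with what a ROM of that order could achieve. This leaves two basic questions. Can the amount of data needed for certification depend on the reduced order instead of the full order? Can the certified error be close to the best possible one?

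**Primary contribution.** We answer both questions affirmatively for stable linear systems that obey the prior bounds of Assumption 2.2.

1. We design one experiment with $T=O(\chi^2kmJ)$ noisy state snapshots and no derivative measurements. With high probability it certifies, for every system in the class, a ROM of order at most $\hat n$ with a gain $\gamma$ such that
$$\sigma_{\hat n+1}\le\gamma\le\sqrt\chi\,\big(\sigma_{\hat n+1}+3\delta_k+11\eta\big).$$
Here $\eta$ collects the noise level and a tolerance (Theorem 3.7). Neither $T$ nor the size of the semidefinite program (SDP) involved depends on $n$.
2. A second SDP gives a larger gain that is valid deterministically. Randomness then affects only how tight the certificate is (Proposition 3.9).
3. For $\chi=1$, in the parameter range of Corollary 4.3, every experiment fixed in advance needs $\Omega(km\log(L/\mu))$ snapshots to give such a guarantee. The count is therefore sharp in $k$, $m$ and the stiffness jointly. We also show that stability alone, without prior bounds, permits no certificate when $T+\hat n<n$.

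The proof rests on one observation. In a Laguerre basis, the Gram matrices of dissipative input-to-state maps lie, up to a small truncation error, in a convex cone that does not depend on $n$. This cone is closed under ridge regularization, and the vectors dominated by its elements of small trace form a set of small Gaussian width. Consequently, any two dissipative models that explain the same few snapshots respond almost identically to every input, up to the Gramian tail and the noise.

**Related literature.** The framework of [13] has been extended to nonlinear systems with noisy data [14] and to discrete-time systems with disturbances [15]. Both extensions assume a rank condition that forces $T\ge n+m$. Unlike the present work, these three papers allow unstable systems and design feedback interfaces. Error bounds for ROMs learned from data also appear in [3], through generalized balanced truncation, and in [18], through probabilistic residual estimates. For stabilization, [20] shows that the sample size can scale with the minimal order of the system.

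On the sampling side, the closest results concern Hankel nuclear-norm minimization. Cai, Qu, Xu and Ye [4] recover a sum of $k$ exponentials of length $N$ from $O(k\log^2N)$ Gaussian measurements. Sun, Oymak and Fazel [16] identify a single-output system of order $k$ from $O(km\log^2N)$ rollouts. Those theorems concern a given scalar response of exactly low order. We treat the whole state of a system of arbitrary order, uniformly over a class, and compute the error bound from the data. For unstructured matrices, near-optimal low-rank approximation from few forward products is impossible [10], so the dynamical structure is essential.

We use several known ideas:

- optimal Hankel-norm approximation [1, 9] and its connection with Kolmogorov widths [17];
- Laguerre expansions [19];
- ridge leverage scores [6] and their behavior under time shifts [2];
- the null-space approach to instance optimality and lower bounds in compressed sensing [5].

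**Organization.** Section 2 defines the systems, ROMs and SFs and states the problem. Section 3 presents the experiment, the construction and its guarantees. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem description

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean, $L_2$ and operator norms, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, and $\|u\|_\infty$ for the essential supremum of $\|u(t)\|$. Singular values $\sigma_j(\cdot)$ are listed in decreasing order and are zero beyond the rank. The symbols $^*$ and $^\dagger$ denote the adjoint and the Moore–Penrose inverse, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.2 Original systems and reduced-order models

**Definition 2.1.** A continuous-time linear control system and a ROM of order $\hat n$ are given by
$$\Sigma:\ \dot x=Ax+Bu,\quad y=x,\qquad\qquad \hat\Sigma:\ \dot{\hat x}=\hat A\hat x+\hat B\hat u,\quad \hat y=\hat C\hat x,$$
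where $x,\hat y\in\mathbb R^n$, $u\in\mathbb R^m$ and $\hat x\in\mathbb R^{\hat n}$.

The matrices $A$ and $B$ are unknown. We fix a decay rate $\kappa>0$ and put $A_\kappa=A+\frac\kappa2I$ and $\hat A_\kappa=\hat A+\frac\kappa2I$.

**Assumption 2.2.** Constants $\mu,L,b>0$ and $\chi\ge1$ are known. For some unknown $P$ with $I\preceq P\preceq\chi I$, the matrices $\tilde A=P^{1/2}A_\kappa P^{-1/2}$ and $\tilde B=P^{1/2}B$ satisfy
$$\tilde A+\tilde A^\top\preceq-2\mu I,\qquad\|\tilde A\|\le L,\qquad\|\tilde B\|_F\le b .$$

Every system with a Hurwitz matrix $A$ satisfies this for suitable constants and small $\kappa$. We call $\Sigma$ *dissipative* when $\chi=1$, and we call $L/\mu\ge1$ the *stiffness*.

Define the reachability operator $\mathcal R:L_2([0,\infty);\mathbb R^m)\to\mathbb R^n$ by
$$\mathcal Rw=\int_0^\infty e^{A_\kappa s}Bw(s)\,ds,$$
and define $\hat{\mathcal R}$ in the same way from $(\hat A_\kappa,\hat B)$. If $x(0)=0$, then
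$$x(t)=\mathcal Rw,\qquad w(s)=e^{-\kappa s/2}u(t-s)\mathbf 1_{s\le t}.\tag{2.1}$$
We set
$$\sigma_j=\sigma_j(\mathcal R),\qquad\delta_k=\Big(\frac1k\sum_{j>k}\sigma_j^2\Big)^{1/2},\qquad r=\frac b{\sqrt{2\mu}} .$$
The $\sigma_j^2$ are the eigenvalues of the controllability Gramian of $(A_\kappa,B)$. Since $\|e^{\tilde As}\|\le e^{-\mu s}$, we have $\|\mathcal R\|_F\le\|P^{1/2}\mathcal R\|_F\le r$.

### 2.3 Simulation functions

We use the notion of SF from [13].

**Definition 2.3.** A differentiable function $\mathcal V(x,\hat x)$ is an SF from $\hat\Sigma$ to $\Sigma$ if there are $\alpha,\rho>0$ such that, for all $x,\hat x,\hat u$, some $u$ satisfies
$$\alpha\|x-\hat C\hat x\|^2\le\mathcal V,\qquad\mathsf L\mathcal V\le-\kappa\mathcal V+\rho\|\hat u\|^2 .\tag{2.2}$$
Here $\mathsf L\mathcal V$ is the derivative along both dynamics. The rule that selects $u$ is the *interface*.

This definition only asks that $\Sigma$ can follow the ROM. A ROM that never moves meets it with arbitrarily small $\rho$. To compare ROMs, we must also ask that the ROM can follow $\Sigma$.

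**Definition 2.4.** A number $\gamma$ is a *certified gain* of $\hat\Sigma$ if a quadratic form $\mathcal V$ satisfies (2.2) with $\alpha=1$, $\rho=\gamma^2$ and the interface $u=\hat u$. Such a $\mathcal V$ is an SF in both directions.

We say that $\hat\Sigma$ *covers* $\Sigma$ with gain $\gamma$ if, for $x(0)=0$ and all $u$ and $t$, some $\hat x$ satisfies
$$\|x(t)-\hat C\hat x\|^2\le\gamma^2\int_0^te^{-\kappa(t-s)}\|u(s)\|^2ds .$$

Covering is the weaker property. By Grönwall's inequality, any SF from $\Sigma$ to $\hat\Sigma$ with $\mathcal V(0,0)=0$ implies it with $\gamma^2=\rho/\alpha$, for any interface under which trajectories exist. Our upper bounds give certified gains, and our lower bounds apply to covering.

The functions $w$ in (2.1) are dense in $L_2$. Covering with gain $\gamma$ therefore implies
$$\|\mathcal R^*\xi\|\le\gamma\ \text{ for every unit vector }\xi\perp\operatorname{range}\hat C,\qquad\text{and hence}\qquad\gamma\ge\sigma_{\hat n+1}.\tag{2.3}$$

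The following standard Gramian argument turns an operator bound into an SF.

**Lemma 2.5.** *Let Assumption 2.2 hold. Suppose that $\hat A_\kappa$ is Hurwitz, $(\hat A,\hat B)$ is controllable with $m$ inputs, and $\|\mathcal R-\hat C\hat{\mathcal R}\|<\gamma$. Then $\gamma$ is a certified gain. Moreover, with $\hat W=\hat{\mathcal R}\hat{\mathcal R}^*$ and $u=\hat u$,*
$$\|y(t)-\hat y(t)\|\le\sqrt\chi\,e^{-\kappa t/2}\Big(\|x_0-\hat C\hat x_0\|+2\gamma\|\hat W^{-1/2}\hat x_0\|\Big)+\frac\gamma{\sqrt\kappa}\|\hat u\|_\infty .\tag{2.4}$$

*Proof.* Put $\mathbf A=\operatorname{diag}(A_\kappa,\hat A_\kappa)$, $\mathbf B=[B^\top\ \hat B^\top]^\top$ and $\mathbf C=[I\ \ -\hat C]$. Let $\mathbf W$ be the Gramian of $(\mathbf A,\mathbf B)$, and let $\gamma_0=\|\mathcal R-\hat C\hat{\mathcal R}\|$. The matrix
$$\Pi=\gamma^{-2}\mathbf W+(1-\gamma_0^2/\gamma^2)\operatorname{diag}(P^{-1},0)$$
is positive definite because $\hat W\succ0$. It satisfies
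$$\mathbf C\Pi\mathbf C^\top\preceq I,\qquad\mathbf A\Pi+\Pi\mathbf A^\top\preceq-\gamma^{-2}\mathbf B\mathbf B^\top .$$
Let $z=(x,\hat x)$, $q=\Pi^{-1}z$ and $\mathcal V=z^\top\Pi^{-1}z$. The first inequality gives $\|\mathbf Cz\|^2\le\mathcal V$. The second gives
$$\mathsf L\mathcal V+\kappa\mathcal V\le-\gamma^{-2}\|\mathbf B^\top q\|^2+2q^\top\mathbf Bu\le\gamma^2\|u\|^2 .$$

For (2.4), choose $w_0$ with $\hat{\mathcal R}w_0=\hat x_0$ and $\|w_0\|=\|\hat W^{-1/2}\hat x_0\|$. Extend the function $w$ of (2.1) by $w(s)=e^{-\kappa t/2}w_0(s-t)$ for $s>t$. Then
$$y(t)-\hat y(t)=(\mathcal R-\hat C\hat{\mathcal R})w+e^{At}(x_0-\mathcal Rw_0).$$
Now use $\|w\|\le\|u\|_\infty/\sqrt\kappa+e^{-\kappa t/2}\|w_0\|$, $\|e^{At}\|\le\sqrt\chi e^{-\kappa t/2}$, and $\|x_0-\mathcal Rw_0\|\le\|x_0-\hat C\hat x_0\|+\gamma\|w_0\|$. ∎

The right side of (2.4) involves only the ROM, the initial states, $\gamma$ and the prior constants. It is the margin by which a specification must be tightened before synthesis on the ROM.

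> **Problem 2.6.** For an unknown system satisfying Assumption 2.2, compute a ROM of order at most $\hat n$ and a certified gain close to $\sigma_{\hat n+1}$, using as few noisy state snapshots as possible.

## 3. Data-driven design of ROM and SF

### 3.1 Data collection

For $p>0$, the Laguerre functions $\psi_0,\psi_1,\dots$ have Laplace transforms $\sqrt{2p}\,(p-s)^j/(p+s)^{j+1}$. They form an orthonormal basis of $L_2[0,\infty)$. For a Hurwitz matrix $A'$, the operator $w\mapsto\int_0^\infty e^{A's}B'w(s)\,ds$ has the block matrix $[\beta\ \ Z\beta\ \ Z^2\beta\ \cdots]$ in this basis, where
$$Z=(pI+A')(pI-A')^{-1},\qquad\beta=\sqrt{2p}\,(pI-A')^{-1}B' .$$
Conversely, every pair $(Z,\beta)$ with the spectral radius of $Z$ below one arises from
$$A'=p(Z-I)(Z+I)^{-1},\qquad B'=\sqrt{2p}\,(Z+I)^{-1}\beta .\tag{3.1}$$
Under this correspondence,
$$x^\top A'x=p\big(\|Zz\|^2-\|z\|^2\big)\qquad\text{for }x=(Z+I)z=2p(pI-A')^{-1}z.\tag{3.2}$$
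Throughout this section, $p=L$ and $\theta=\mu/L$.

Choose a tolerance $\zeta\in(0,r]$. Let $J$ be the least positive integer for which $N=2^J-1$ satisfies
$$2rN\sqrt{m/\theta}\;e^{-\theta N/2}\le\zeta .\tag{3.3}$$
Since $Ne^{-\theta N/4}\le4/(e\theta)$, this gives
$$N=O\Big(\frac L\mu\log\frac{2mrL}{\mu\zeta}\Big),\qquad J=O\Big(\log\frac{2L}\mu+\log\log\frac{4mr}\zeta\Big).$$
Put $d=mN$. We identify a vector $z=(z_0,\dots,z_{N-1})\in\mathbb R^d$, with blocks $z_j\in\mathbb R^m$, with the function $\sum_jz_j\psi_j$.

The experiment is specified by $H=[G\ \ E]$.

- The matrix $G\in\mathbb R^{d\times T_1}$ satisfies $\|G\|_F^2\le3d$. It will be drawn at random.
- The matrix $E$ has $T_2=mJ$ columns. For $0\le i<J$, its $i$-th block column equals $2^{i/2}I_m$ in block row $2^i-1$ and is zero elsewhere. Thus $\|E\|_F^2=d$.

Let $T=T_1+T_2$, and let $w_1,\dots,w_T$ be the columns of $[\sqrt{T_1}G\ \ \sqrt{T_2}E]$. Put $\bar w=\max_i\|w_i\|\ge1$ and $\tau=\mu^{-1}\ln(3r\bar w/\zeta)$. Starting from $x(0)=0$, apply the input
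$$u(i\tau-s)=e^{\kappa s/2}w_i(s),\qquad0\le s<\tau,\quad i=1,\dots,T .$$
Record snapshots $x_i$ with $\|x_i-x(i\tau)\|\le\nu$. The bound $\nu$ is known, and the errors are otherwise arbitrary. Define
$$X=\frac{[x_1\ \cdots\ x_{T_1}]}{\sqrt{T_1}},\qquad Y=\frac{[x_{T_1+1}\ \cdots\ x_T]}{\sqrt{T_2}},\qquad\mathcal X=[X\ \ Y],\qquad\eta=2\nu+3\zeta .$$

### 3.2 Models that explain the data

Let $S$ be the block shift $S(z_0,\dots,z_{N-1})=(0,z_0,\dots,z_{N-2})$, and define
$$\mathcal C=\{M=M^\top\in\mathbb R^{d\times d}:\ S^\top MS\preceq M\}.$$
Every $M\in\mathcal C$ satisfies
$$M=\sum_{j<N}(S^j)^\top\Delta S^j\succeq0,\qquad\operatorname{tr}M=\operatorname{tr}(\Delta\Omega),\tag{3.4}$$
where $\Delta=M-S^\top MS$ and $\Omega=\sum_{j<N}S^j(S^j)^\top=\operatorname{diag}(1,2,\dots,N)\otimes I_m$.

Where necessary, matrices with $n$ rows are padded with $d$ zero rows, and operators on $\mathbb R^d$ are extended by zero to $L_2$.

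**Definition 3.1.** A pair $(R,M)$ with $R\in\mathbb R^{(n+d)\times d}$ is *admissible* if
$$M\in\mathcal C,\qquad R^\top R\preceq M\preceq\chi R^\top R,\qquad\|RH-\mathcal X\|_F\le\eta .$$

**Lemma 3.2.** *Under Assumption 2.2, there is an admissible pair $(R^\circ,M^\circ)$ with $\|R^\circ-\mathcal R\|_F<\zeta$.*

*Proof.* We have
$$x(i\tau)=e^{A\tau}x((i-1)\tau)+\mathcal Rw_i-e^{A_\kappa\tau}\mathcal R\,w_i(\cdot+\tau),$$
and the last two terms add up to $\mathcal R(\mathbf 1_{[0,\tau]}w_i)$. Since $e^{-\mu\tau}\le1/3$, induction gives $\|P^{1/2}x(i\tau)\|\le2r\bar w$. Hence $\|x(i\tau)-\mathcal Rw_i\|\le3r\bar we^{-\mu\tau}=\zeta$, and
$$\|\mathcal RH-\mathcal X\|_F\le\sqrt2(\nu+\zeta).$$

Let $(Z,\beta)$ correspond to $(\tilde A,\tilde B)$. In (3.2) we have $\|x\|\ge\|z\|$, so $\|Z\|^2\le1-\theta$. Let $\tilde R=[\beta\ \cdots\ Z^{N-1}\beta]$. The remaining blocks of $P^{1/2}\mathcal R$ form $Z^NP^{1/2}\mathcal R$, whose Frobenius norm is at most $re^{-\theta N/2}$. From $\tilde RSz=Z\tilde Rz-Z^N\beta z_{N-1}$ and the Cauchy–Schwarz inequality,
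$$\|\tilde RSz\|^2\le\big(\sqrt{1-\theta}\,\|\tilde Rz\|+re^{-\theta N/2}\|z\|\big)^2\le\|\tilde Rz\|^2+\epsilon\|z\|^2,\qquad\epsilon=\frac{r^2e^{-\theta N}}\theta .$$

The matrix $\Lambda=\operatorname{diag}(N,\dots,1)\otimes I_m$ satisfies $\Lambda-S^\top\Lambda S=I$. Therefore
$$R^\circ=\begin{bmatrix}P^{-1/2}\tilde R\\(\epsilon\Lambda)^{1/2}\end{bmatrix},\qquad M^\circ=\tilde R^\top\tilde R+\epsilon\Lambda$$
meet the first two conditions of Definition 3.1. Inequality (3.3) says that $4\epsilon mN^2\le\zeta^2$. Thus $\|(\epsilon\Lambda)^{1/2}H\|_F\le\zeta$, which gives the third condition. Finally,
$$\|R^\circ-\mathcal R\|_F^2\le r^2e^{-\theta N}+\epsilon mN^2\le\zeta^2/2 .\qquad∎$$

For $M\succeq0$ and $\lambda>0$, write $f_\lambda(M)=M(M+\lambda I)^{-1}$. The cone has the following properties, the first of which is a case of Hansen's inequality [11].

**Lemma 3.3.** *The map $f_\lambda$ preserves the order $\preceq$. For $M\in\mathcal C$:*

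*(a) $f_\lambda(M)\in\mathcal C$.*

*(b) $\operatorname{tr}M\le\operatorname{tr}(E^\top ME)\le2\operatorname{tr}M$.*

*(c) Let $Z=M^{1/2}S(M^{1/2})^\dagger$, and let $\beta$ be the first block column of $M^{1/2}$. Then $Z$ is nilpotent, $\|Z\|\le1$, and $[\beta\ \ Z\beta\ \cdots]=[M^{1/2}\ \ 0\ \cdots]$.*

*Proof.* We have
$$z^\top f_\lambda(M)z=\min_h\big\{\|z-h\|^2+\lambda^{-1}h^\top Mh\big\},$$
which proves monotonicity. Replacing $(z,h)$ by $(Sz,Sh)$ does not increase either term. This proves (a).

The traces $a_j$ of the diagonal blocks of $M$ are nonnegative and nonincreasing. Hence
$$\sum_{j<N}a_j\le\sum_{i<J}2^ia_{2^i-1}\le2\sum_{j<N}a_j,$$
which is (b).

For (c), the inequality $\|M^{1/2}Sz\|\le\|M^{1/2}z\|$ gives $\|Z\|\le1$ and $ZM^{1/2}=M^{1/2}S$. The remaining claims follow from $S^N=0$. ∎

### 3.3 One input for all systems

The next condition replaces the rank condition. It involves the input alone.

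**Definition 3.4.** For $\ell\ge1$, let
$$\mathcal K_\ell=\{v\in\mathbb R^d:\ vv^\top\preceq F\preceq I\text{ and }\operatorname{tr}F\le\ell\text{ for some }F\in\mathcal C\}.$$
We call $G$ *$\ell$-exciting* if $\|G\|_F^2\le3d$ and $\big|\|G^\top v\|-\|v\|\big|\le\frac14$ for all $v\in\mathcal K_\ell$.

**Lemma 3.5.** *There is an absolute constant $c_0$ with the following property. If $T_1\ge c_0\ell mJ$ and $G$ has independent $\mathcal N(0,1/T_1)$ entries, then $G$ is $\ell$-exciting with probability at least $1-2e^{-T_1/128}$.*

*Proof.* We first bound $g^\top Fg$ uniformly over the cone. For $g\in\mathbb R^d$, let $C_g=[g\ \ Sg\ \cdots\ S^{N-1}g]$. By (3.4), every $F\in\mathcal C$ satisfies
$$g^\top Fg=\operatorname{tr}(\Delta C_gC_g^\top)\le\|\Omega^{-1/2}C_g\|^2\operatorname{tr}F,\qquad\Delta=F-S^\top FS.\tag{3.5}$$

For $z\in\mathbb R^N$, block $i$ of $C_gz$ is the convolution $(g*z)_i$, which depends only on $g_0,\dots,g_i$. Put $c_q=1/((q+1)(q+2))$, so that $\sum_{q\ge i}c_q=1/(i+1)$. Let $g^{(q)}$ be $g$ with all blocks beyond $q$ set to zero. Parseval's identity gives
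$$\|\Omega^{-1/2}C_gz\|^2=\sum_{i<N}\frac{\|(g*z)_i\|^2}{i+1}\le\sum_{q\ge0}c_q\|g^{(q)}*z\|^2\le\|z\|^2\max_\omega\Phi_g(\omega),\tag{3.6}$$
where
$$\Phi_g(\omega)=\sum_{q\ge0}c_q\Big\|\sum_{j\le q}g_je^{\mathrm ij\omega}\Big\|^2=\sum_{j,l<N}\frac{g_j^\top g_l\cos((j-l)\omega)}{\max(j,l)+1}.$$

Hardy's inequality gives $\Phi_g(\omega)\le4\|g\|^2$. The map $g\mapsto\Phi_g(\omega)^{1/2}$ is a seminorm, so it is $2$-Lipschitz. For a standard Gaussian $g$,
$$\mathbb E\,\Phi_g(\omega)=m\sum_{j<N}\frac1{j+1}\le mJ .$$
Moreover, $\Phi_g$ is a nonnegative trigonometric polynomial of degree less than $N$. By Bernstein's inequality, its maximum is at most twice its maximum over $7N$ equally spaced points. Gaussian concentration and $\ln(7N)\le2J$ now yield
$$\mathbb E\max_\omega\Phi_g(\omega)^{1/2}\le\sqrt2\Big(\sqrt{mJ}+2\sqrt{2\ln(7N)}\Big)\le8\sqrt{mJ}.$$
Together with (3.5) and (3.6), this proves
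$$\mathbb E\sup_{v\in\mathcal K_\ell}|g^\top v|\le8\sqrt{\ell mJ}.$$

The matrix deviation inequality [12, Theorem 1.1] states that, for a bounded set $\mathcal K$ and an absolute constant $c$,
$$\mathbb E\sup_{v\in\mathcal K}\big|\|G^\top v\|-\|v\|\big|\le c\,T_1^{-1/2}\,\mathbb E\sup_{v\in\mathcal K}|g^\top v| .$$
For $\mathcal K=\mathcal K_\ell$ and $c_0=(64c)^2$, the right side is at most $1/8$. The supremum on the left is $1$-Lipschitz in $G$, so it exceeds $1/4$ with probability at most $e^{-T_1/128}$. Concentration also gives $\Pr(\|G\|_F^2>3d)\le e^{-T_1/4}$. ∎

Fix an integer $k\ge1$. From the data, compute
$$\hat D(\lambda)=\operatorname{tr}\big(Y^\top(XX^\top+\lambda I)^{-1}Y\big),\qquad\hat\lambda=\min\{\lambda\ge16\eta^2:\ \hat D(\lambda)\le25\chi k\}.\tag{3.7}$$
The minimum exists because $\hat D$ is continuous, nonincreasing and tends to zero. The next lemma shows that $\hat\lambda$ measures how much the data leave undetermined.

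**Lemma 3.6.** *Let Assumption 2.2 hold, and let $G$ be $\ell$-exciting with $\ell=128\chi^2k$. Then:*

*(a) Every admissible pair satisfies $\operatorname{tr}f_{\hat\lambda}(M)\le\ell/2$.*

*(b) Any two admissible pairs satisfy $\|R-R'\|\le\frac65\hat\lambda^{1/2}$.*

*(c) $\hat\lambda^{1/2}\le\delta_k+4\eta$.*

*Proof.* Let $R$ have any number of rows, and suppose that $R^\top R\preceq M\in\mathcal C$ and $\operatorname{tr}f_\lambda(M)\le\ell$. Put $W_\lambda=RR^\top+\lambda I$. For $\xi\ne0$, let $v=R^\top\xi/(\xi^\top W_\lambda\xi)^{1/2}$. By the Cauchy–Schwarz inequality,
$$vv^\top\preceq R^\top W_\lambda^{-1}R=f_\lambda(R^\top R)\preceq f_\lambda(M).$$
Lemma 3.3(a) shows that $v\in\mathcal K_\ell$. Therefore
$$\big|\|G^\top R^\top\xi\|-\|R^\top\xi\|\big|\le\tfrac14(\xi^\top W_\lambda\xi)^{1/2}.\tag{3.8}$$

Now let $(R,M)$ be admissible, put $D(\lambda)=\operatorname{tr}f_\lambda(M)$, and suppose that $\lambda\ge16\eta^2$ and $D(\lambda)\le\ell$. Since $\|RG-X\|\le\sqrt\lambda/4$, inequality (3.8) gives
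$$\big|\|X^\top\xi\|-\|R^\top\xi\|\big|\le\tfrac12(\xi^\top W_\lambda\xi)^{1/2}.$$
The function $t\mapsto(t^2+\lambda\|\xi\|^2)^{1/2}$ is $1$-Lipschitz, so
$$\tfrac14W_\lambda\preceq XX^\top+\lambda I\preceq\tfrac94W_\lambda .\tag{3.9}$$

We also have
$$f_\lambda(R^\top R)\preceq f_\lambda(M)\preceq f_\lambda(\chi R^\top R)\preceq\chi f_\lambda(R^\top R).$$
By Lemma 3.3(a,b), the quantity $\|W_\lambda^{-1/2}RE\|_F^2=\operatorname{tr}(E^\top f_\lambda(R^\top R)E)$ thus lies between $D(\lambda)/\chi$ and $2D(\lambda)$. Furthermore, $\|W_\lambda^{-1/2}(RE-Y)\|_F\le1/4$. Combining these facts with (3.9) gives
$$\tfrac23\Big(\sqrt{D(\lambda)/\chi}-\tfrac14\Big)\le\hat D(\lambda)^{1/2}\le2\Big(\sqrt{2D(\lambda)}+\tfrac14\Big).\tag{3.10}$$

(a) Suppose that $D(\hat\lambda)>\ell/2$. The function $D$ is continuous and tends to zero, so $D(\lambda)=64\chi^2k$ for some $\lambda>\hat\lambda$. Then (3.10) gives
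$$\hat D(\lambda)^{1/2}\ge\tfrac23\big(8\sqrt{\chi k}-\tfrac14\big)>5\sqrt{\chi k}.$$
This contradicts $\hat D(\lambda)\le\hat D(\hat\lambda)\le25\chi k$.

(b) Take $\lambda=\hat\lambda$. We have $M+M'\in\mathcal C$. Since $(M+M'+\lambda I)^{-1}$ is dominated by both $(M+\lambda I)^{-1}$ and $(M'+\lambda I)^{-1}$, part (a) gives
$$\operatorname{tr}f_\lambda(M+M')\le\operatorname{tr}f_\lambda(M)+\operatorname{tr}f_\lambda(M')\le\ell .$$
Apply (3.8) to the matrix obtained by stacking $R$ on $R'$ and to the vector $(\xi,-\xi)$, where $\|\xi\|=1$. For $v=(R-R')^\top\xi$ we have $\|G^\top v\|\le2\eta\le\sqrt\lambda/2$. Hence
$$\|v\|\le\tfrac12\sqrt\lambda+\tfrac14\big(\|v\|+\sqrt{2\lambda}\big),$$
which implies $\|v\|\le\frac65\sqrt\lambda$.

(c) Take $\lambda=(\delta_k+4\eta)^2$ and the pair of Lemma 3.2. Then
$$\sum_{j>k}\sigma_j(R^\circ)^2\le(\sqrt k\,\delta_k+\zeta)^2\le k\lambda .$$
Thus $\operatorname{tr}f_\lambda(R^{\circ\top}R^\circ)\le2k$ and $D(\lambda)\le2\chi k\le\ell$. By (3.10), $\hat D(\lambda)\le25\chi k$, so $\hat\lambda\le\lambda$. ∎

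### 3.4 Main result

By Lemma 3.6, it suffices to find any admissible pair. Consider the following constraints on $K\in\mathbb R^{T\times d}$ and symmetric $M_0,M\in\mathbb R^{d\times d}$:
$$\begin{gathered}K^\top\mathcal X^\top\mathcal XK\preceq M_0\preceq M\preceq\chi M_0,\qquad S^\top MS\preceq M,\\ \operatorname{tr}(H^\top M_0H)-2\operatorname{tr}(\mathcal X^\top\mathcal XKH)+\|\mathcal X\|_F^2\le\eta^2 .\end{gathered}\tag{3.11}$$
After a Schur complement, this is an SDP. The snapshots enter only through the $T\times T$ matrix $\mathcal X^\top\mathcal X$. A feasible point gives an admissible pair $(R',M)$ with
$$R'=\begin{bmatrix}\mathcal XK\\(M_0-K^\top\mathcal X^\top\mathcal XK)^{1/2}\end{bmatrix}.$$
Conversely, an admissible pair $(R,M)$ gives the feasible point $(\mathcal X^\dagger R,\,R^\top R,\,M)$. By Lemma 3.2, the SDP is always feasible.

We use the following theorem [1, 9]. Let $\mathcal H$ be the Hankel operator of a real, stable, finite-dimensional system. For every $\hat n$, there is a real stable system of order at most $\hat n$ whose Hankel operator $\hat{\mathcal H}$ satisfies $\|\mathcal H-\hat{\mathcal H}\|=\sigma_{\hat n+1}(\mathcal H)$. Glover [9] gives state-space formulas for it.

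**Algorithm 1** (ROM and certified gain from data).

1. Collect $\mathcal X$ as in Section 3.1, and compute $\hat\lambda$ from (3.7).
2. Find a feasible point $(K,M_0,M)$ of (3.11).
3. Form $(Z,\beta)$ from $M$ by Lemma 3.3(c), and then $(A',B')$ by (3.1). Put $C'=(-A'-A'^\top)^{1/2}$.
4. Compute a minimal realization $(\hat A_\kappa,\hat B,C'')$ of an optimal Hankel-norm approximation of $(A',B',C')$ of order at most $\hat n$.
5. Solve $A'^\top Q+Q\hat A_\kappa+C'^\top C''=0$ for $Q$.
6. With $\hat\sigma=\sigma_{\hat n+1}(M^{1/2})$, return
$$\hat A=\hat A_\kappa-\tfrac\kappa2I,\qquad\hat B,\qquad\hat C=\mathcal XK(M^{1/2})^\dagger Q,\qquad\gamma=\hat\sigma+\tfrac65\hat\lambda^{1/2}+\zeta .$$

**Theorem 3.7.** *Let $T_1=\lceil128c_0\chi^2kmJ\rceil$, so that $T=O(\chi^2kmJ)$, and draw $G$ as in Lemma 3.5. With probability at least $1-2e^{-T_1/128}$, the following holds simultaneously for every dimension $n$, every system satisfying Assumption 2.2, all snapshot errors bounded by $\nu$, and every $\hat n$.*

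*Algorithm 1 returns a ROM of order at most $\hat n$ for which $\gamma$ is a certified gain, the bound (2.4) holds, and*
$$\sigma_{\hat n+1}\le\gamma\le\sqrt\chi\,\big(\sigma_{\hat n+1}+3\delta_k+11\eta\big).\tag{3.12}$$

*Proof.* By Lemma 3.5, we may assume that $G$ is $128\chi^2k$-exciting. The rest of the argument is deterministic.

By Lemma 3.3(c) and (3.2), the matrix $A'$ is Hurwitz and $A'+A'^\top\preceq0$. The operator $w\mapsto\int_0^\infty e^{A's}B'w(s)\,ds$ is $M^{1/2}$. The observability operator $\mathcal O:x\mapsto C'e^{A'\cdot}x$ is an isometry, because
$$\|C'e^{A's}x\|^2=-\frac{d}{ds}\|e^{A's}x\|^2 .$$
Thus the Hankel operator $\mathcal OM^{1/2}$ has the same singular values as $M^{1/2}$.

Let $\hat{\mathcal O}$ be the observability operator of $(\hat A_\kappa,C'')$. Step 5 gives $Q=\mathcal O^*\hat{\mathcal O}$, and therefore
$$\|M^{1/2}-Q\hat{\mathcal R}\|=\|\mathcal O^*(\mathcal OM^{1/2}-\hat{\mathcal O}\hat{\mathcal R})\|\le\hat\sigma .$$
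Since $K^\top\mathcal X^\top\mathcal XK\preceq M$, the matrix $\mathcal XK(M^{1/2})^\dagger$ has norm at most one, and its product with $M^{1/2}$ is $\mathcal XK$. Hence $\|\mathcal XK-\hat C\hat{\mathcal R}\|\le\hat\sigma$. The matrix $\mathcal XK$ is the upper block of $R'$, so Lemma 3.2 gives
$$\|\mathcal R-\hat C\hat{\mathcal R}\|<\zeta+\|R^\circ-R'\|+\hat\sigma .\tag{3.13}$$
By Lemma 3.6(b), the right side is at most $\gamma$. Lemma 2.5 now provides the SF and (2.4), and (2.3) provides the lower bound in (3.12).

For the upper bound, $M\preceq\chi R'^\top R'$ and Weyl's inequality give
$$\hat\sigma\le\sqrt\chi\,\sigma_{\hat n+1}(R')\le\sqrt\chi\big(\sigma_{\hat n+1}+\zeta+\tfrac65\hat\lambda^{1/2}\big).$$
Thus $\gamma\le\sqrt\chi\big(\sigma_{\hat n+1}+2\zeta+\frac{12}5\hat\lambda^{1/2}\big)$. Lemma 3.6(c) and $\zeta\le\eta/3$ complete the proof. ∎

**Remark 3.8.** For dissipative systems, the optimal gain $\sigma_{\hat n+1}$ appears in (3.12) with coefficient one. Suppose, for example, that $\sigma_j$ is comparable to $j^{-a}$ with $a>1/2$. Taking $k$ to be a large constant multiple of $\hat n$ then brings $\gamma$ within any prescribed factor $1+\varepsilon$ of the optimum, apart from the term $11\eta$. With no assumption on the decay, the choice $\hat n=k$ gives
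$$\gamma\le4\|\mathcal R\|_F/\sqrt k+11\eta .\tag{3.14}$$

### 3.5 A deterministic certificate

We do not know an efficient test for Definition 3.4. The following certificate is valid whether or not $G$ is exciting.

**Proposition 3.9.** *Let Assumption 2.2 hold, and run Algorithm 1 with any $G$ such that $\|G\|_F^2\le3d$. Put*
$$K_0=X^\top(XX^\top+\hat\lambda I)^{-1}R',\qquad\Gamma=I-GK_0 .$$
*Let $\vartheta^2$ be the supremum of the linear function $\operatorname{tr}(\Gamma^\top M_0\Gamma)$ over the feasible set (3.11). If $\vartheta<\infty$, then*
$$\bar\gamma=\hat\sigma+2\vartheta+2\eta\|K_0\|+\zeta$$
*is a certified gain of the returned ROM. If $G$ is $128\chi^2k$-exciting, then $\bar\gamma\le\gamma+125\chi\sqrt k\,(\delta_k+4\eta)$.*

*Proof.* Every admissible $R$ satisfies $\|R\Gamma\|_F\le\vartheta$. The identity
$$R^\circ-R'=R^\circ\Gamma-R'\Gamma+(R^\circ-R')GK_0$$
gives $\|R^\circ-R'\|\le2\vartheta+2\eta\|K_0\|$. The derivation of (3.13) did not use excitation, so Lemma 2.5 proves the first claim.

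For the second, put $\ell=128\chi^2k$ and $\lambda=\hat\lambda$. For an admissible $R$, write
$$R\Gamma=(R-R')+\lambda(XX^\top+\lambda I)^{-1}R'+(X-RG)K_0 .$$
By (3.9) and Lemma 3.6(a), we have $\|K_0\|\le2$, and the middle term has Frobenius norm at most $\sqrt{2\ell\lambda}$. The last term has Frobenius norm at most $2\eta\le\sqrt\lambda/2$.

By Lemma 3.6(a), each of $R$ and $R'$ has at most $\ell$ singular values above $\sqrt\lambda$, and the squares of the others sum to at most $\ell\lambda$. Split $R-R'$ along the span of these leading left singular vectors and its orthogonal complement. Lemma 3.6(b) then gives
$$\|R-R'\|_F\le\tfrac65\sqrt{2\ell\lambda}+2\sqrt{\ell\lambda}.$$
Hence $\vartheta\le5.2\sqrt{\ell\lambda}$ and $2\vartheta+2\eta\|K_0\|\le11\sqrt{\ell\lambda}$. Lemma 3.6(c) completes the proof. ∎

### 3.6 Limitations

The results concern linear systems and full-state snapshots. An unstable system is covered only if a feedback $F$ is already available for which $A+BF$ satisfies Assumption 2.2. The interface is then $u=Fx+\hat u$.

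We minimize the number of snapshots, and make no optimality claim for the duration $T\tau$ or the input energy. The SDP has matrix variables of size $mN$, which is independent of $n$ but nearly linear in the stiffness. The analysis assumes exact computation. The constants have not been optimized, and no numerical experiments are reported.

Finally, the matrix of the SF in Lemma 2.5 depends on the unknown system. Synthesis and refinement do not need that matrix, since the ROM, the interface, the constants $\alpha,\kappa,\rho$ and the bound (2.4) are all available from the data and the prior bounds.

## 4. Lower bounds

In this section, an experiment applies inputs to the system from rest and records $T\ge1$ exact snapshots. Each snapshot is a value of $x$ or of $\dot x$. The experiment is *fixed* if its inputs and sampling times are chosen in advance, and *adaptive* if they may depend on earlier snapshots. A *method* is a deterministic experiment together with a map from its data to a ROM of order at most $\hat n$. Once $G$ has been drawn, Section 3 describes a method with a fixed experiment.

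We begin with a counterpart of Lemma 3.5. It shows that $T$ linear measurements must be shared among all input channels and all time scales.

**Lemma 4.1.** *Define $\mathcal C$ with $N_0$ blocks in place of $N$. Suppose that the interval $[256\max\{1,T/m\},\,N_0]$ contains $J_0\ge1$ powers of two. For every subspace $\mathcal N\subset\mathbb R^{mN_0}$ of codimension at most $T$, there are $v\in\mathcal N$ and a nonzero $M\in\mathcal C$ with*
$$vv^\top\preceq M,\qquad\|v\|^2\ge\frac1{256}\min\Big\{1,\frac{mJ_0}T\Big\}\operatorname{tr}M .$$

*Proof.* Choose independently and uniformly one of these powers of two $q$, angles $\omega,\varphi\in[0,2\pi)$, and a coordinate vector $a\in\mathbb R^m$. Put $t_j=\max\{1-j/q,0\}$. Define a vector $\phi$ and a matrix $M_\phi$ by their blocks
$$\phi_j=q^{-1/2}t_j\cos(j\omega+\varphi)\,a,\qquad(M_\phi)_{ij}=q^{-1}t_{\max(i,j)}\cos((i-j)\omega)\,aa^\top .$$
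The blocks of $M_\phi-S^\top M_\phi S$ are $q^{-2}\mathbf 1_{i,j<q}\cos((i-j)\omega)\,aa^\top$. This matrix is positive semidefinite, so $M_\phi\in\mathcal C$. Also $0<\operatorname{tr}M_\phi\le1$.

The vector $(t_j)$ is the average of the indicator vectors of $\{0,\dots,l\}$ over $l<q$, and $[t_{\max(i,j)}]$ is the average of their outer products. Hence $[t_it_j]\preceq[t_{\max(i,j)}]$. Moreover,
$$[\cos(i\omega+\varphi)\cos(j\omega+\varphi)]\preceq[\cos((i-j)\omega)].$$
The Schur product theorem gives $\phi\phi^\top\preceq M_\phi$.

We next correct $\phi$ so that it lies in $\mathcal N$. Let $\Pi$ be the orthogonal projector onto $(\Omega^{1/2}\mathcal N)^\perp$, and put
$$h=\Omega^{-1/2}\Pi\Omega^{1/2}\phi,\qquad v=\phi-h\in\mathcal N .$$
The matrix $M_h=\sum_j(S^j)^\top hh^\top S^j$ belongs to $\mathcal C$, dominates $hh^\top$, and has trace $h^\top\Omega h$. Thus $M=2(M_\phi+M_h)\in\mathcal C$ dominates $vv^\top$.

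The matrix $\mathbb E[\Omega^{1/2}\phi\phi^\top\Omega^{1/2}]$ is diagonal. Its entries in block $j$ are at most
$$\frac{j+1}{2mJ_0}\sum_{q\ge j+1}\frac1q\le\frac1{mJ_0},$$
where the sum runs over powers of two. Since $\operatorname{tr}\Pi\le T$,
$$\mathbb E\,h^\top\Omega h\le\frac T{mJ_0},\qquad\mathbb E\operatorname{tr}M\le4\max\Big\{1,\frac T{mJ_0}\Big\}.$$

Finally, restrict attention to the blocks $j\ge q/4$. There the expected squared norm of $\phi$ is at least $\frac12\int_{1/4}^1(1-t)^2dt>\frac1{16}$. That of $h$ is at most $\mathbb E[4h^\top\Omega h/q]\le\frac1{64}$. Hence
$$\mathbb E\|v\|^2\ge\big(\tfrac14-\tfrac18\big)^2=\tfrac1{64}.$$
The claimed inequality holds in expectation, and therefore for some outcome. ∎

For an invertible matrix $U$, write $\Sigma_U$ for the system $(UAU^{-1},UB)$. Its reachability operator is $U\mathcal R$. An orthogonal $U$ preserves Assumption 2.2 and all the $\sigma_j$.

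**Theorem 4.2.** *Let $n>T+\hat n$, and consider any method.*

*(a) For every $\Sigma$ satisfying Assumption 2.2, there is an orthogonal $U$ such that the ROM returned for $\Sigma_U$ does not cover it with any gain below $\max\{\sigma_{\hat n+1},\sigma_{T+1}\}$. This holds for adaptive experiments.*

*(b) If $\Sigma$ is also controllable, then for every $\gamma$ some $\Sigma_U$ produces the same data as $\Sigma$ and is not covered with gain $\gamma$ by the returned ROM. Thus stability alone, even with a known spectrum, cannot replace the prior bounds.*

*(c) Let the experiment be fixed. Let $N_0$ satisfy $8N_0^2\le L/\mu$ and $mN_0\le n$, and let $J_0\ge1$ be as in Lemma 4.1. There is a system satisfying Assumption 2.2, with $\chi=1$ and $\|B\|_F=b$, which the returned ROM does not cover with any gain below*
$$\frac1{44}\min\Big\{1,\frac{mJ_0}T\Big\}^{1/2}\|\mathcal R\|_F .\tag{4.1}$$

*Proof.* Run the method on a system $\Sigma$, and let $\mathcal D$ be the span of the snapshots. If $U$ fixes $\mathcal D$ pointwise, induction over the snapshots shows that $\Sigma_U$ yields the same data and the same ROM. Since $n>T+\hat n$, there is a unit vector $\xi'$ orthogonal to both $\mathcal D$ and $\operatorname{range}\hat C$.

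For any unit vector $\xi\perp\mathcal D$, some orthogonal $U$ fixes $\mathcal D$ pointwise and maps $\xi$ to $\xi'$. By (2.3), every covering gain for this $\Sigma_U$ satisfies
$$\gamma\ge\|(U\mathcal R)^*\xi'\|=\|\mathcal R^*\xi\|.\tag{4.2}$$

(a) Since $\dim\mathcal D\le T$, we can choose $\xi$ with $\|\mathcal R^*\xi\|\ge\sigma_{T+1}$. Now apply (4.2) and (2.3).

(b) Take $U=I+c\,\xi'\xi'^\top$ with $c>0$. Controllability gives $\mathcal R^*\xi'\ne0$, so $\|(U\mathcal R)^*\xi'\|=(1+c)\|\mathcal R^*\xi'\|$ is unbounded in $c$. Apply (2.3).

(c) Use the Laguerre basis with $p=L/(2N_0)$, and put $\varrho=1-1/N_0$. To $v\in\mathbb R^{mN_0}$ associate the single-output impulse response
$$e^{-\kappa s/2}\sum_{j<N_0}\varrho^jv_j^\top\psi_j(s).$$
Under the fixed experiment, the $T$ samples of this output or its derivative are linear in $v$. Let $\mathcal N$ be their common kernel, and take $v$ and $M$ from Lemma 4.1. Then $v=M^{1/2}\xi$ for some $\xi$ with $0<\|\xi\|\le1$.

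Form $(Z,\beta)$ from $M$ by Lemma 3.3(c), and define $(A_\kappa,B)$ by applying (3.1) to $(\varrho Z,\beta)$. Then $\|A_\kappa\|\le2pN_0=L$. By (3.2), where now $\|x\|\le2\|z\|$,
$$x^\top A_\kappa x\le-\frac{p(1-\varrho^2)}4\|x\|^2\le-\frac L{8N_0^2}\|x\|^2\le-\mu\|x\|^2 .$$

For this system, $\mathcal R^*\xi=\sum_j\varrho^jv_j\psi_j$. The output $\xi^\top x$ therefore has the impulse response displayed above, and $v\in\mathcal N$ means that $\xi\perp\mathcal D$. Since $\varrho^{N_0-1}\ge1/e$,
$$\|\mathcal R^*\xi\|\ge\|v\|/e,\qquad\|\mathcal R\|_F^2\le\operatorname{tr}M .$$
Add uncontrolled states with $A_\kappa=-\mu I$ to reach dimension $n$, rescale $B$ so that $\|B\|_F=b$, and normalize $\xi$. These steps preserve $\xi\perp\mathcal D$ and do not decrease $\|\mathcal R^*\xi\|/\|\mathcal R\|_F$. Now (4.2), Lemma 4.1 and $16e<44$ give (4.1). ∎

The upper and lower bounds meet as follows.

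**Corollary 4.3.** *There is an absolute constant $k_0$ with the following property. Let $\chi=1$, let the snapshots be exact, and suppose that*
$$k_0\le k\le(L/\mu)^{1/4},\qquad m\le L/\mu,\qquad n\ge m\sqrt{L/\mu}.$$
*Consider the methods with a fixed experiment that return, for every system satisfying Assumption 2.2 with $\|B\|_F=b$, a ROM of order at most $k$ covering it with gain $5\|\mathcal R\|_F/\sqrt k$. The least number of snapshots used by such a method is*
$$\Theta\big(km\log(L/\mu)\big).$$

*Proof.* These systems satisfy $\|e^{A_\kappa s}B\|_F\ge be^{-Ls}$, so $\|\mathcal R\|_F\ge b/\sqrt{2L}$. Choose $\zeta=b/(33\sqrt{2Lk})$ and an exciting $G$. Then $J=O(\log(L/\mu))$, and (3.14) gives the required gain with $O(km\log(L/\mu))$ snapshots.

Conversely, we may assume that $T\le km\log_2(L/\mu)$. Take $N_0=\lfloor\sqrt{L/(8\mu)}\rfloor$. If $k_0$ is large enough, then $n>T+k$ and $J_0\ge\frac15\log_2(L/\mu)$. Theorem 4.2(c) forces
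$$\min\{1,mJ_0/T\}\le220^2/k .$$
For $k_0>220^2$, this means that $T\ge kmJ_0/220^2$. ∎

## 5. Conclusion

For stable linear systems with known prior bounds, a ROM can be certified from a number of noisy snapshots that does not depend on the state dimension. In the dissipative case, the certified gain exceeds the best possible gain only by a Gramian tail and a multiple of the noise level and tolerance. In the range of Corollary 4.3, the count $km\log(L/\mu)$ has the optimal order among fixed experiments. It remains open whether adaptive experiments can remove the logarithm, what the optimal dependence on $\chi$ is, and whether similar guarantees hold when a stabilizing feedback must also be learned.
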